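\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{On the Price of Additivity in Robust Pseudo-Bayes\\ Estimation for Fixed-design Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust $R^{(\alpha)}$-posterior is additive in the data, and so it can be updated like the ordinary posterior. In this paper, we ask how far its robustness can be improved while keeping this property. We consider normal linear regression with known error variance, $p$ coefficients and a replicated fixed design, where each response is contaminated with probability $\epsilon$. Bias is measured by the largest error in a fitted value. For $\epsilon\le 2/5$, its optimal order over all estimators is $\epsilon$ for every design. We allow an additive pseudo-posterior to use any measurable losses of the residuals with at most exponential growth, chosen separately for each design point with knowledge of the design and of $\epsilon$. We show that its best possible maximum bias, at the least favourable design, has order $\epsilon\sqrt p+\epsilon^2p$. This holds up to a factor $\sqrt{\log p}$ for $1/p\le\epsilon\le2/5$, and up to constants when $\epsilon\le 2/5$ lies between two fixed negative powers of $p$. A weighted absolute error loss attains the upper bound, and the lower bound already holds for orthogonal two-level factorial experiments. For the factorial model that omits only the highest interaction, the best additive bias is bounded in $p$ if $\epsilon<1/3$ and has order $p$ if $1/3<\epsilon<1/2$. In the same model, the expected $R^{(\alpha)}$-posterior estimator can have asymptotic bias at least $\epsilon p/4$ once $\epsilon^2p\ge320(1+1/\alpha)$.
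\end{abstract}

\section{Introduction}\label{SEC:intro}

A planned experiment produces independent but non-homogeneous (INH) observations, whose distributions differ but share a common parameter. We consider the basic case of normal linear regression with known error variance, scaled to one. Let $z_1,\ldots,z_N\in\R^p$ be fixed design points, forming the rows of a matrix $Z$ of rank $p$. At $z_i$ we observe $m$ responses $X_{i1},\ldots,X_{im}$ with true distribution $G_i$, which we model by $\mathcal N(z_i^T\beta,1)$. All $n=mN$ responses are independent, and large sample statements refer to $m\to\infty$ with $Z$ fixed. The prior is assumed throughout to have a positive probability density $\pi$ on $\R^p$.

The ordinary posterior of $\beta$ is sensitive to outliers, and a common remedy is to replace the log-likelihood by a robust loss. Given functions $\rho=(\rho_1,\ldots,\rho_N)$, this leads to the \emph{additive pseudo-posterior}
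\begin{equation}
\pi_\rho(\beta|X)\ \propto\ \exp\Big[-\sum_{i=1}^N\sum_{k=1}^m\rho_i(X_{ik}-z_i^T\beta)\Big]\pi(\beta).
\label{EQ:post}
\end{equation}
Such rules give the same answer whether the data are processed together or sequentially \cite{BHW}, and using the residuals makes the criterion regression equivariant. Learning rates and design weights are absorbed into the $\rho_i$. Our leading example is the $R^{(\alpha)}$-posterior \cite{GB16,GMB}, which is based on the density power divergence (DPD) of Basu et al.~\cite{BHHJ}. In the present model it corresponds to
\begin{equation}
\rho_i(r)=\frac{1-e^{-\alpha r^2/2}}{\alpha(2\pi)^{\alpha/2}},\qquad \alpha>0,
\label{EQ:dpd}
\end{equation}
and its mean $\widehat\beta^E_{n,\alpha}$ is called the expected $R^{(\alpha)}$-posterior estimator (ERPE).

Majumder, Basu and Ghosh \cite{MBG} developed the asymptotic and robustness theory of the $R^{(\alpha)}$-posterior for INH data, and they single out additivity as one of its two main advantages. Their robustness analysis lets every $G_i$ be contaminated in the same proportion $\epsilon$, each by its own contaminating distribution. They derive influence functions in this scheme and, under conditions on the contaminating sequences, an asymptotic breakdown point of at least $1/2$ for the ERPE of a location parameter. Jana et al.~\cite{JRBG} have since obtained breakdown bounds for the minimum DPD estimator in general INH models; see also Mizera and M\"uller \cite{MM} for the breakdown of M-estimators at fixed designs. These results concern infinitesimal contamination, or whether the bias is finite. They do not say how large the bias is at a given $\epsilon$, or how much of it another additive loss could remove.

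Some limitations of loss minimization are known. He and Simpson \cite{HS} showed that locally linear functionals cannot be bias minimax in higher dimensions, and Martin, Yohai and Zamar \cite{MYZ} solved minimax bias problems within classes of regression estimators. In the regression settings of these works, the covariates may also be contaminated. For contamination of the responses alone, the closest result we know is that of Chen et al.~\cite{CKMY}, who give a lower bound for the prediction error of estimators minimizing a convex loss of the residuals. Their example has a single covariate, so by Theorem \ref{THM:upper} below the obstruction disappears once design-dependent weights are allowed. Kane, Karmalkar and Price \cite{KKP} showed that $L_1$ regression can have a large uniform error in polynomial regression, and corrected it by Chebyshev fits to local medians. More recently, Compton and Schramm \cite{CS} obtained a barrier for convex losses in an exact recovery problem, and Diakonikolas et al.~\cite{DGKPX} derived optimal rates for unrestricted estimators with random covariates. We are not aware of an earlier dimension-dependent lower bound for response contamination that covers non-convex, non-smooth losses adapted to the design.

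In this paper, we prove such a bound for the largest error in a fitted value. It applies to all measurable losses with at most exponential growth. For $\epsilon\le2/5$, the best additive pseudo-posterior at the least favourable design has maximum bias of order
\[
\epsilon\sqrt p+\epsilon^2p,
\]
while unrestricted estimators achieve order $\epsilon$. The upper and lower bounds agree up to constants when $\epsilon$ lies between two fixed negative powers of $p$. Over the whole range $1/p\le\epsilon\le2/5$ they agree up to a factor $\sqrt{\log p}$, which we have not been able to remove. The first term has the same order as the Kadec--Snobar bound for linear projections \cite{KS}. The second shows that, at a fixed contamination level, the cost of additivity is almost linear in $p$. The designs in our lower bounds have entries $\pm1$ and orthogonal columns, so they have no leverage points and satisfy Conditions (R1)--(R2) of \cite{MBG}.

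Section \ref{SEC:bias} defines the maximum bias and gives the upper bound. Section \ref{SEC:lower} presents a lower bound for general designs, from which the optimal order is derived in Section \ref{SEC:order}. In Section \ref{SEC:third}, we examine one classical factorial model, for which we find a sharp threshold at $\epsilon=1/3$ and show that the ERPE is far from the best additive procedure. Section \ref{SEC:conclusions} concludes, and the proofs are collected in the Appendix.

\section{Maximum Bias of Additive Pseudo-Posteriors}\label{SEC:bias}

Write $\G=(G_1,\ldots,G_N)$. Following the contamination scheme of \cite{MBG}, we let $\U_\epsilon(\beta^g)$, for $0<\epsilon<1/2$, be the set of all $\G$ of the form
\[
G_i=(1-\epsilon)\,\mathcal N(z_i^T\beta^g,1)+\epsilon H_i,\qquad i=1,\ldots,N,
\]
where the $H_i$ are arbitrary distributions. Errors are measured in the norm $\|b\|_Z=\max_i|z_i^Tb|$, which does not depend on the linear parametrization of the model. We denote the column space of $Z$ by $V\subseteq\R^N$. We will use the following conditions on the losses.
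\begin{itemize}
\item[(L1)] Each $\rho_i$ is Borel measurable, and $|\rho_i(r)|\le Ce^{C|r|}$ for some $C<\infty$ and all $r$.
\item[(L2)] Each $\rho_i$ is continuous, even, non-constant, and non-decreasing on $[0,\infty)$.
\end{itemize}
Condition (L1) is always assumed. Condition (L2) is needed only to turn the lower bounds into statements about posterior probabilities. Both hold for the DPD, squared error, absolute error, Huber, bisquare and Student $t$ losses, with any positive weights and tuning constants.

The functional corresponding to the exponent in (\ref{EQ:post}) is
\[
L(\beta;\G)=\sum_{i=1}^N\int\big[\rho_i(x-z_i^T\beta)-\rho_i(x)\big]dG_i(x).
\]
We call $B>0$ a \emph{valid radius} if, for every $\beta^g$ and every $\G\in\U_\epsilon(\beta^g)$ at which these integrals are finite,
\begin{equation}
L(\beta';\G)>\inf_{\|\beta-\beta^g\|_Z\le B}L(\beta;\G)\qquad\text{whenever }\|\beta'-\beta^g\|_Z>B .
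\label{EQ:valid}
\end{equation}
For continuous $L$, this says that $L$ has minimizers and that they all lie within distance $B$ of $\beta^g$. Any radius larger than a valid one is valid. The \emph{maximum bias} $\MB(\epsilon;Z,\rho)$ is the infimum of the valid radii, and is infinite if there is none.

We first record the benchmark for unrestricted estimators. Part (a) below is Huber's argument of overlapping neighbourhoods \cite{Huber}, and Part (b) is the median-based fit used in \cite{KKP}.

\begin{proposition}\label{PROP:bench}
The following hold for every design $Z$.
\begin{itemize}
\item[(a)] For any functional $T$, there are $\beta^g$ and $\G\in\U_\epsilon(\beta^g)$ with $\|T(\G)-\beta^g\|_Z\ge\epsilon$. Also, $\MB(\epsilon;Z,\rho)\ge\epsilon$ for every $\rho$.
\item[(b)] If $\epsilon\le2/5$ and $T(\G)$ minimizes $\max_i|\mathrm{median}(G_i)-z_i^T\beta|$, then $\|T(\G)-\beta^g\|_Z\le5\epsilon$ for all $\G\in\U_\epsilon(\beta^g)$.
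\end{itemize}
\end{proposition}

\begin{remark}
The same argument shows that the best maximum bias for a linear function $c^T\beta$ lies between $\epsilon\|c\|_*$ and $5\epsilon\|c\|_*$, where $\|\cdot\|_*$ is the dual norm of $\|\cdot\|_Z$. Since $\|b\|_Z=\max_{c\ne0}|c^Tb|/\|c\|_*$, our norm measures the worst bias of a linear function relative to what is achievable for that function.
\end{remark}

For the upper bound we use the theorem of Kiefer and Wolfowitz \cite{KW}. It provides weights $\omega_i\ge0$ with sum one, namely the D-optimal weights, such that $\sum_i\omega_iz_iz_i^T$ is non-singular and $z_j^T(\sum_i\omega_iz_iz_i^T)^{-1}z_j\le p$ for all $j$. By the Cauchy--Schwarz inequality,
\begin{equation}
\|b\|_Z^2\le p\sum_i\omega_i(z_i^Tb)^2,\qquad b\in\R^p.
\label{EQ:KW}
\end{equation}

\begin{theorem}\label{THM:upper}
For any design $Z$ and $0<\epsilon<1/2$, the losses $\rho_i(r)=\omega_i|r|$ satisfy
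\begin{equation}
\MB(\epsilon;Z,\rho)\le\sqrt{2\pi}\,(\sqrt\tau+\tau),\qquad \tau=\frac{\epsilon^2p}{(1-\epsilon)(1-2\epsilon)}.
\label{EQ:upper}
\end{equation}
Further, if $B$ exceeds this bound and $\G\in\U_\epsilon(\beta^g)$, the pseudo-posterior probability of $\{\|\beta-\beta^g\|_Z>B\}$ almost surely tends to zero exponentially fast in $m$.
\end{theorem}

For $\epsilon\le2/5$, the bound (\ref{EQ:upper}) is at most $21(\epsilon\sqrt p+\epsilon^2p)$. These losses do not depend on $\epsilon$. If (L2) is desired, one can average the $\omega_i$ with uniform weights, which replaces $p$ by $2p$ in (\ref{EQ:KW}) and (\ref{EQ:upper}).

\section{A Lower Bound for All Additive Pseudo-Posteriors}\label{SEC:lower}

Our lower bound depends on the design through two positive constants $\mu$ and $\gamma$.
\begin{itemize}
\item[(D)] For each $j$ there are vectors $\lambda\in V^\perp$ and $v\in V$ such that $\lambda_j=v_j=1$, while $|\lambda_i|\le\mu$ and $|v_i|\le\gamma$ for all $i\ne j$.
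\end{itemize}
This can be checked from the hat matrix $P=Z(Z^TZ)^{-1}Z^T$. If $0<P_{jj}<1$ for all $j$, the columns of $I-P$ and $P$ show that (D) holds whenever $|P_{ij}|\le\mu(1-P_{jj})$ and $|P_{ij}|\le\gamma P_{jj}$ for all $i\ne j$.

\begin{theorem}\label{THM:lower}
Suppose that (D) holds. Write $\epsilon=\eta+\delta<1/2$ with $\eta,\delta>0$, and let $K\ge1$ be an integer such that
\begin{equation}
\mu\,\min\{1,\ 1-2\eta+1/K\}<\eta .
\label{EQ:cond}
\end{equation}
Put $B=\delta/[(6+3K)\gamma]$.
\begin{itemize}
\item[(a)] Every $\rho$ satisfying (L1) has $\MB(\epsilon;Z,\rho)\ge B$.
\item[(b)] If $\rho$ also satisfies (L2) and $B\ge\delta$, there are $\beta^g$ and $\G\in\U_\epsilon(\beta^g)$ under which the pseudo-posterior probability of $\{\|\beta-\beta^g\|_Z\le B\}$ almost surely tends to zero exponentially fast in $m$. These do not depend on the prior, and each $G_i$ is a mixture of at most two normal distributions.
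\end{itemize}
\end{theorem}

The choice $K=1$ and $\eta=\delta=\epsilon/2$ gives the following simple form.

\begin{corollary}\label{COR:simple}
If (D) holds and $2\mu<\epsilon<1/2$, then $\MB(\epsilon;Z,\rho)\ge\epsilon/(18\gamma)$ for every $\rho$ satisfying (L1).
\end{corollary}

The two vectors in (D) have different roles. Moving the true mean along $v$ changes its $j$-th coordinate by as much as $\delta/\gamma$, while the changes at the other points can be hidden in their contamination. Only the data at $z_j$ can then reveal the move. However, some design point has the weakest loss, in a sense made precise through convex minorants. For that point, contamination placed elsewhere in the pattern $\lambda$ cancels its pull on the fit. The proof in Appendix \ref{APP:lower} compares values of the criterion directly, so it needs no estimating equation or influence function.

\bigskip\noindent
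\textbf{Example \ref{SEC:lower}.1 [Two-level factorial models]:}\\
Index the $N=2^d$ cells of a full factorial experiment by $x\in\F_2^d$. The factorial effects are the functions $\chi_s(x)=(-1)^{s\cdot x}$, $s\in\F_2^d$. A \emph{factorial model} retains a non-empty set $\mathcal M$ of these effects as the columns of $Z$ and omits the complementary set $\mathcal O$. Thus $Z^TZ=NI$. For $S\subseteq\F_2^d$, put
\[
\Lambda(S)=\max_{x\ne0}\Big|\sum_{s\in S}\chi_s(x)\Big| .
\]
The sum of all the effects vanishes at each $x\ne0$, so $\Lambda(\mathcal M)=\Lambda(\mathcal O)$. Suppose that $\mathcal O$ is non-empty and that $\Lambda>0$ is an upper bound for this common value. For a cell $j$, take $\lambda_x=|\mathcal O|^{-1}\sum_{s\in\mathcal O}\chi_s(x+j)$ and $v_x=|\mathcal M|^{-1}\sum_{s\in\mathcal M}\chi_s(x+j)$. Then (D) holds with
\begin{equation}
\mu=\Lambda/|\mathcal O|,\qquad \gamma=\Lambda/|\mathcal M| .
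\label{EQ:factorial}
\end{equation}
Sets with small $\Lambda(S)/|S|$ are known as small-bias sets \cite{NN}. They give the difficult designs of the next section.
\hfill$\square$

\section{The Optimal Order of the Maximum Bias}\label{SEC:order}

We now let the statistician choose the losses after seeing the design and $\epsilon$. Define
\[
\MB^*(p,\epsilon)=\sup_Z\ \inf_\rho\ \MB(\epsilon;Z,\rho),
\]
where $Z$ ranges over designs with at most $p$ columns and $\rho$ over losses satisfying (L1).

\begin{theorem}\label{THM:order}
There are an absolute constant $c>0$ and, for each integer $A\ge1$, a constant $c_A>0$ such that the following hold for $p\ge2$ and $0<\epsilon<1/2$.
\begin{itemize}
\item[(a)] If $\epsilon\ge p^{-A}$, then $\MB^*(p,\epsilon)\ge c_A\,\epsilon\sqrt p$.
\item[(b)] If $\epsilon\le p^{-1/A}$, then $\MB^*(p,\epsilon)\ge c_A\,\epsilon^2p$.
\item[(c)] In all cases, $\MB^*(p,\epsilon)\ge c\,\epsilon^2p/\sqrt{\log p}$.
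\end{itemize}
All three bounds remain true if $Z$ is restricted to factorial models.
\end{theorem}

Combining this with Theorem \ref{THM:upper} gives the order announced in the introduction.

\begin{corollary}\label{COR:order}
Let $p\ge2$ and $\epsilon\le2/5$. If $p^{-A}\le\epsilon\le p^{-1/A}$, then
\[
\frac{c_A}{2}\,(\epsilon\sqrt p+\epsilon^2p)\le\MB^*(p,\epsilon)\le21\,(\epsilon\sqrt p+\epsilon^2p).
\]
If we only assume $\epsilon\ge1/p$, the same holds with $c_A/2$ replaced by $c'/\sqrt{\log p}$, for an absolute constant $c'>0$.
\end{corollary}

In particular, along a sequence with $\epsilon\le 2/5$, additive pseudo-posteriors can keep the bias bounded over all designs if and only if $\epsilon=O(p^{-1/2})$. Proposition \ref{PROP:bench} needs no such restriction.

\begin{remark}
The obstruction concerns the worst fitted value. The proof of Theorem \ref{THM:upper} shows that the weighted average error $\sum_i\omega_i|z_i^T(\beta-\beta^g)|$ of a minimizer is at most $\sqrt{2\pi}\,\epsilon/(1-2\epsilon)$ in every dimension. A fit may therefore be accurate on average and badly wrong in one cell.
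\end{remark}

\section{A Sharp Contamination Threshold and the Bias of the ERPE}\label{SEC:third}

Let $Z_d$ be the design of the $2^d$ factorial model that omits only the $d$-factor interaction, so that $p=2^d-1$. For this familiar model we can locate the contamination level at which additivity becomes costly. Below, $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{THM:third}
Consider the design $Z_d$.
\begin{itemize}
\item[(a)] If $\epsilon<1/3$, the losses $\rho_i(r)=|r|$ satisfy $\MB(\epsilon;Z_d,\rho)\le\Phi^{-1}\big(\frac{1+\epsilon}{2(1-\epsilon)}\big)$ for every $d$.
\item[(b)] If $1/3<\epsilon<1/2$, every $\rho$ satisfying (L1) has $\MB(\epsilon;Z_d,\rho)\ge(\epsilon-\frac13)^2\,p/7$.
\end{itemize}
\end{theorem}

For each $p$ there is a $d$ with $p/2\le2^d-1\le p$. Part (b) and Theorem \ref{THM:upper} thus remove the logarithmic gap above the threshold.

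\begin{corollary}
For fixed $\epsilon\in(1/3,1/2)$, $\MB^*(p,\epsilon)$ has exact order $p$.
\end{corollary}

The same design shows that the $R^{(\alpha)}$-posterior leaves room for improvement within the additive class. The next result applies to the posterior mean itself.

\begin{theorem}\label{THM:ERPE}
Consider the design $Z_d$. Let $\alpha>0$, $\epsilon<1/2$ and $\epsilon^2p\ge320(1+1/\alpha)$. For $\beta^g=0$, there is $\G\in\U_\epsilon(\beta^g)$ such that, for every positive prior density with finite mean,
\[
\liminf_{m\to\infty}\ \|\widehat\beta^E_{n,\alpha}-\beta^g\|_{Z_d}\ \ge\ \frac{\epsilon p}{4}\qquad\text{almost surely.}
\]
\end{theorem}

This does not assert breakdown at a fixed design, which is the subject of \cite[Theorem 5.2]{MBG}. It shows that, for fixed $\alpha$ and large $p$, a contamination proportion of order $p^{-1/2}$ can already move a fitted value of the ERPE by order $\sqrt p$ standard deviations. At that level, the absolute error loss has bias $O(p^{-1/2})$ in this model, and its weighted version has bounded bias for every design.

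\section{Conclusions}\label{SEC:conclusions}

For normal fixed-design regression with known variance, we have quantified what can be gained by changing the loss in the $R^{(\alpha)}$-posterior. When $\epsilon\le 2/5$ and $\epsilon^2p$ is large, the worst-case bias can be reduced from at least $\epsilon p/4$ to order $\epsilon^2p$. Apart from a possible factor $\sqrt{\log p}$, no residual losses satisfying (L1) can reduce it further. To reach order $\epsilon$ for all designs one must leave the class (\ref{EQ:post}), for instance by estimating the cell locations separately and then fitting the model in the uniform norm.

Several questions remain open. We do not know whether the logarithm is needed for fixed $\epsilon\le1/3$. Theorem \ref{THM:third} leaves the point $\epsilon=1/3$ undecided, and Theorem \ref{THM:order}(a) does not cover levels $\epsilon$ that decrease faster than every power of $p$. Our lower bounds also do not address pseudo-posteriors with an estimated scale or other auxiliary parameters, or losses that are not functions of the residuals.

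\appendix

\section{Preliminaries and Proofs for Section \ref{SEC:bias}}\label{APP:prelim}

\begin{lemma}\label{LEM:overlap}
Let $\epsilon=\eta+\delta$ with $\eta\ge0$ and $\delta>0$, and write $M_t=\mathcal N(t,1+\delta)$. Suppose that, for each $i$, $G_i=(1-\eta)M_{t_i}+\eta H_i$ for some distribution $H_i$, with $|t_i-z_i^T\beta^g|\le\delta$. Then $\G\in\U_\epsilon(\beta^g)$.
\end{lemma}

\begin{proof}
The ratio of the density of $M_t$ to the standard normal density has minimum $(1+\delta)^{-1/2}e^{-t^2/(2\delta)}$. For $|t|\le\delta$ this is at least $e^{-\delta}\ge1-\delta$. Since $(1-\eta)(1-\delta)\ge1-\epsilon$, the measure $G_i-(1-\epsilon)\mathcal N(z_i^T\beta^g,1)$ is non-negative. Its total mass is $\epsilon$.
\end{proof}

We keep the notation $M_t$ throughout. Write $L(\beta)=L(\beta;\G)$, and let $L_m$ be the same functional at the empirical distributions, so that $\pi_\rho(\beta|X)\propto\pi(\beta)e^{-mL_m(\beta)}$.

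\begin{lemma}\label{LEM:gibbs}
Suppose that the $\rho_i$ are bounded below and that $L$ is continuous at $\beta^*$. Let $E\subset\R^p$ and $\zeta>0$. Assume that, almost surely, $L_m\to L$ uniformly on a fixed neighbourhood of $\beta^*$ and $\liminf_m\inf_EL_m\ge L(\beta^*)+3\zeta$. Then, almost surely, for all large $m$ we have $\pi_\rho(\beta|X)\le e^{-m\zeta}\pi(\beta)$ on $E$.
\end{lemma}

\begin{proof}
Take a smaller neighbourhood $E_0$ of $\beta^*$ on which $L\le L(\beta^*)+\zeta$. Restricting the normalizing integral to $E_0$ gives $\pi_\rho(\beta|X)\le\pi(\beta)e^{-m(2\zeta-o(1))}/\int_{E_0}\pi$, uniformly on $E$.
\end{proof}

For continuous losses, the uniform strong law of large numbers gives $L_m\to L$ uniformly on compact sets whenever the integrands have integrable envelopes there. This holds for weighted absolute error losses at every $\G$, and under (L1)--(L2) at finite normal mixtures. For the loss (\ref{EQ:dpd}), which has bounded variation, integration by parts and the Glivenko--Cantelli theorem give uniform convergence on all of $\R^p$.

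\begin{proof}[Proof of Proposition \ref{PROP:bench}]
(a) Take $\|\beta_0\|_Z=\epsilon$ and $G_i=\mathcal N(0,1+\epsilon)$ for all $i$. By Lemma \ref{LEM:overlap} with $\eta=0$, $\G$ belongs to both $\U_\epsilon(\beta_0)$ and $\U_\epsilon(-\beta_0)$. The triangle inequality gives the first claim. Next, $L$ is continuous by (L1) and dominated convergence. For $B<\epsilon$, the closed balls of radius $B$ about $\pm\beta_0$ are disjoint. A minimizer of $L$ over their union violates (\ref{EQ:valid}) for the ball that does not contain it.

(b) Every median of $G_i$ lies within $b(\epsilon)=\Phi^{-1}(1/[2(1-\epsilon)])$ of $z_i^T\beta^g$. Hence the minimized maximum is at most $b(\epsilon)$, and $\|T(\G)-\beta^g\|_Z\le2b(\epsilon)$. The function $b$ is convex, with $b(0)=0$ and $b(2/5)=\Phi^{-1}(5/6)<1$, so $2b(\epsilon)\le5\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:upper}]
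Put $a=\sqrt{2\pi}$ and $\Gamma(u)=E|\xi-u|-E|\xi|$ with $\xi\sim\mathcal N(0,1)$. Then $\Gamma$ is even and $\Gamma'=2\Phi-1$. By log-concavity of $1-\Phi$, for $u\ge0$ we have
$2[1-\Phi(u)]\le e^{-2u/a}\le(1+u/a)^{-2}$. Integration gives $\Gamma(u)\ge u^2/(a+|u|)$.

Let $\G\in\U_\epsilon(\beta^g)$, and suppose that $L(\beta)\le L(\beta^g)$. Write $u=Z(\beta-\beta^g)$, $S=\sum_i\omega_i|u_i|$ and $\theta=\epsilon/(1-\epsilon)<1$. The contaminating parts contribute at least $-\epsilon S$ to $L(\beta)-L(\beta^g)$, so
\begin{equation}
\sum_i\omega_i\frac{u_i^2}{a+|u_i|}\le\theta S.
\label{EQ:basic}
\end{equation}
The function $s^2/(a+s)$ is convex for $s\ge0$. Jensen's inequality therefore gives $S^2/(a+S)\le\theta S$, that is, $S\le a\theta/(1-\theta)$. With $U=\|u\|_\infty$, (\ref{EQ:KW}) and (\ref{EQ:basic}) now yield
\[
U^2\le p\sum_i\omega_iu_i^2\le p(a+U)\theta S\le a\tau(a+U),
\]
because $\tau=p\theta^2/(1-\theta)$. Hence $U\le a(\sqrt\tau+\tau)$, which proves (\ref{EQ:upper}).

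If $B$ exceeds this bound, the minimum of $L$ on the sphere $\|\beta-\beta^g\|_Z=B$ is larger than $L(\beta^g)$. By uniform convergence the same eventually holds for $L_m$. Convexity of $L_m$ then bounds its values outside the ball from below by its minimum on the sphere. Lemma \ref{LEM:gibbs} with $\beta^*=\beta^g$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{THM:lower}}\label{APP:lower}

We first define the strength of a loss. Fix $B>0$ and a continuous function $f$ on $\R$. For $W>2B$ and $\kappa\in\R$, let $T_W(\kappa)$ be the non-empty compact set of minimizers of $f(r)-\kappa r$ on $[-W,W]$. Thus, for $q\in T_W(\kappa)$,
\begin{equation}
f(r)-f(q)\ge\kappa(r-q)\qquad\text{for all }|r|\le W.
\label{EQ:support}
\end{equation}
Let $C$ be the greatest convex minorant of $f$ on $[-W,W]$. Let $\kappa^-(W)$ be its left derivative at $-2B$ and $\kappa^+(W)$ its right derivative at $2B$. Put $w(W)=[\kappa^+(W)-\kappa^-(W)]/2\ge0$.

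\begin{lemma}\label{LEM:minorant}
With this notation, the following hold.
\begin{itemize}
\item[(i)] There are $r^+\in T_W(\kappa^+(W))$ and $r^-\in T_W(\kappa^-(W))$ with $r^+\ge2B$ and $r^-\le-2B$.
\item[(ii)] If $T_W(\kappa)$ meets $[-2B,2B]$, then $\kappa^-(W)\le\kappa\le\kappa^+(W)$. The converse holds if $w(W)>0$.
\item[(iii)] $w(W)$ is non-increasing in $W$.
\item[(iv)] If $0$ is the unique global minimizer of $f$, then $w(W)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The value $C(r)$ is the minimum of $\theta f(r_1)+(1-\theta)f(r_2)$ over all representations of $r$ as a convex combination $\theta r_1+(1-\theta)r_2$ of points of $[-W,W]$. Therefore the minimizers of $C(r)-\kappa r$ form the convex hull of $T_W(\kappa)$. In other words, $\kappa$ is a subgradient of $C$ at $q$ exactly when $q$ lies in this convex hull. This gives (i) and the first claim of (ii).

If $\kappa^-(W)<\kappa<\kappa^+(W)$, monotonicity of subgradients gives $T_W(\kappa)\subseteq[-2B,2B]$. When $w(W)>0$, we may let $\kappa$ tend to either endpoint and pass to a subsequential limit in (\ref{EQ:support}). This proves the converse in (ii).

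For (iii), let $W<W'$ with $w(W')>0$. By (ii), for each $\kappa\in[\kappa^-(W'),\kappa^+(W')]$ the set $T_{W'}(\kappa)$ has a point in $[-2B,2B]$. That point also belongs to $T_W(\kappa)$, so $\kappa\in[\kappa^-(W),\kappa^+(W)]$. Finally, under the assumption of (iv) we have $T_W(0)=\{0\}$, and (i) and (ii) give $\kappa^-(W)<0<\kappa^+(W)$.
\end{proof}

We now prove the theorem. If $B<\delta$, Part (a) follows from Proposition \ref{PROP:bench}(a). So assume $B\ge\delta$, and put
\[
W_k=(6+3k)B\quad(0\le k\le K),\qquad D=W_K,\qquad\text{so that}\quad\gamma D=\delta\le B.
\]
By (L1), the smoothed losses $f_i(u)=\int\rho_i(x-u)\,dM_0(x)$ are finite and continuous, and $\int\rho_i(x-u)\,dM_t(x)=f_i(u-t)$. We attach the subscript $i$ to the quantities of Lemma \ref{LEM:minorant} for $f_i$, and we abbreviate $w_i=w_i(W_0)$. Choose an index $j$ for which $w_j$ is smallest, and let $\lambda$ and $v$ be the corresponding vectors in (D). For a distribution $G$, write
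\[
\Delta_i(u,y;G)=\int[\rho_i(x-u)-\rho_i(x-y)]\,dG(x).
\]

\medskip\noindent
\textbf{Step 1: The points $i\ne j$.}
Let $a_i=[\kappa_i^+(W_0)+\kappa_i^-(W_0)]/2$. Define $F_i(u)=(1-\eta)f_i(u)+\eta a_iu$ if $w_i>0$, and $F_i=f_i$ if $w_i=0$. We claim that, for any $|y|\le2B$ and $|\theta|\le\eta w_i$, there is a distribution $G=(1-\eta)M_0+\eta M_s$ such that
\begin{equation}
\Delta_i(u,y;G)\ge F_i(u)-F_i(y)+\theta(u-y)\qquad\text{for all }|u|\le2B.
\label{EQ:others}
\end{equation}
If $w_i=0$, then $\theta=0$ and we take $s=0$. Otherwise, let $\kappa=a_i+\theta/\eta$. By Lemma \ref{LEM:minorant}(ii) there is $q\in T_{i,W_0}(\kappa)$ with $|q|\le2B$. For $s=y-q$ we have
\[
\Delta_i(u,y;G)=(1-\eta)[f_i(u)-f_i(y)]+\eta[f_i(q+u-y)-f_i(q)].
\]
Since $|q+u-y|\le6B=W_0$, the last bracket is at least $\kappa(u-y)$ by (\ref{EQ:support}). This proves (\ref{EQ:others}).

\medskip\noindent
\textbf{Step 2: The point $j$.}
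The $K$ differences $w_j(W_k)-w_j(W_{k+1})$, $0\le k<K$, are non-negative and have sum at most $w_j$. Hence there are consecutive values $W=W_k$ and $W'=W+3B\le D$ with
\[
w_j(W)-w_j(W')\le w_j/K.
\]
Let $r^\pm$ be the points given by Lemma \ref{LEM:minorant}(i) for $f_j$ and $W$. If $w_j(W')>0$, use Lemma \ref{LEM:minorant}(ii) to choose $q^\pm\in T_{j,W'}(\kappa_j^\mp(W'))$ with $|q^\pm|\le2B$, and set
\[
s^\pm=(1-\eta)\kappa_j^\pm(W)+\eta\kappa_j^\mp(W').
\]
If $w_j(W')=0$, set $q^\pm=r^\pm$ and $s^\pm=\kappa_j^\pm(W)$.

For $y\in\R$, let $G^\pm_y=(1-\eta)M_{y-r^\pm}+\eta M_{y-q^\pm}$. Then
\[
\Delta_j(u,y;G_y^\pm)=(1-\eta)[f_j(r^\pm+u-y)-f_j(r^\pm)]+\eta[f_j(q^\pm+u-y)-f_j(q^\pm)].
\]
Suppose that $|r^\pm+u-y|\le B$. Then (\ref{EQ:support}) applies to the first bracket. If $w_j(W')>0$, it also applies to the second bracket, because $|q^\pm+u-y|\le2B+(W+B)=W'$. If $w_j(W')=0$, the two brackets coincide. In either case,
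\begin{equation}
\Delta_j(u,y;G_y^\pm)\ge s^\pm(u-y)\qquad\text{whenever }|u-(y-r^\pm)|\le B.
\label{EQ:rowj}
\end{equation}

Write $s^\pm=\bar s\pm h$. If $w_j(W')>0$, then
\[
h=(1-\eta)w_j(W)-\eta w_j(W')=(1-2\eta)w_j(W)+\eta[w_j(W)-w_j(W')].
\]
Otherwise $h=w_j(W)\le w_j/K$. Since $w_j(W)\le w_j$, in both cases (\ref{EQ:cond}) gives
\begin{equation}
h\le w_j\min\{1,\ 1-2\eta+1/K\}\le h',\qquad\text{where }h'=\eta w_j/\mu .
\label{EQ:h}
\end{equation}
The last inequality is strict if $w_j>0$.

\medskip\noindent
\textbf{Step 3: Choice of the true parameter and the contamination.}
Let $y$ minimize the continuous function
\[
J(u)=\sum_{i\ne j}F_i(u_i)+\bar s\,u_j
\]
over the non-empty compact set $\mathcal C=\{u\in V:\ |u_j|\le D,\ |u_i|\le2B\text{ for }i\ne j\}$. Let $\sigma$ be the sign of $y_j$, with $\sigma=+$ if $y_j=0$. Put $t=y_j-r^\sigma$, and define $\beta^g$ and $\beta^*$ by
\[
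Z\beta^g=tv,\qquad Z\beta^*=y.
\]
We have $0\le\sigma y_j\le D$ and $2B\le\sigma r^\sigma\le D-3B$. Therefore $|t|\le D-2B$, and $|tv_i|\le\gamma D=\delta\le B$ for $i\ne j$.

Take $G_j=G^\sigma_{y_j}$. For $i\ne j$, take $G_i$ from Step 1 with the point $y_i$ and $\theta=\sigma h'\lambda_i$. This is allowed because $|\theta|\le\eta w_j\le\eta w_i$. The component of weight $1-\eta$ is $M_t$ in $G_j$ and $M_0$ in every other $G_i$. Hence $\G\in\U_\epsilon(\beta^g)$ by Lemma \ref{LEM:overlap}.

\medskip\noindent
\textbf{Step 4: Comparison of the criterion values.}
Let $\|\beta-\beta^g\|_Z\le B$ and $u=Z\beta$. Then $|u_j-t|\le B$ and $|u_i|\le2B$ for $i\ne j$, so $u\in\mathcal C$. As $\lambda\in V^\perp$ and $\lambda_j=1$, we also have $\sum_{i\ne j}\lambda_i(u_i-y_i)=y_j-u_j$. Adding (\ref{EQ:others}) and (\ref{EQ:rowj}) gives
\begin{align*}
L(\beta)-L(\beta^*)&\ge J(u)-J(y)+\sigma h'\sum_{i\ne j}\lambda_i(u_i-y_i)+\sigma h(u_j-y_j)\\
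&=J(u)-J(y)+(h'-h)\,\sigma(y_j-u_j).
\end{align*}
Here $J(u)\ge J(y)$ and $\sigma(y_j-u_j)=\sigma r^\sigma+\sigma(t-u_j)\ge B$. By (\ref{EQ:h}), we conclude that
\begin{equation}
\inf_{\|\beta-\beta^g\|_Z\le B}L(\beta)\ \ge\ L(\beta^*)+(h'-h)B\ \ge\ L(\beta^*).
\label{EQ:gap}
\end{equation}
On the other hand, $\|\beta^*-\beta^g\|_Z\ge|y_j-t|\ge2B$. Thus $B$ is not a valid radius, which proves Part (a).

Under (L2), we can write $\rho_i(r)=\rho_i(0)+\int I(|r|>s)\,d\nu_i(s)$ for a non-zero measure $\nu_i$ on $(0,\infty)$. For $\xi\sim M_0$ and $s>0$, the probability that $|\xi-u|>s$ is strictly increasing in $|u|$. So $0$ is the unique minimizer of each $f_i$, and $w_j>0$ by Lemma \ref{LEM:minorant}(iv). Then $h'>h$ in (\ref{EQ:gap}), and Part (b) follows from Lemma \ref{LEM:gibbs} applied to the compact ball.
\hfill$\square$

\section{Proof of Theorem \ref{THM:order}}\label{APP:order}

We use two standard constructions of small-bias sets. The first comes from dual BCH codes and relies on Weil's bound \cite[Theorem 5.38]{LN}: if $g$ is a polynomial of odd degree over the field $\F_Q$, $Q=2^k$, and $\mathrm{Tr}$ is the trace to $\F_2$, then $|\sum_{t\in\F_Q}(-1)^{\mathrm{Tr}\,g(t)}|\le(\deg g-1)\sqrt Q$. The second is a random choice.

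\begin{lemma}\label{LEM:bch}
For integers $1\le k\le d$, there is $S\subseteq\F_2^d$ with $|S|=Q=2^k$ and $\Lambda(S)\le2(\lceil d/k\rceil-1)\sqrt Q$.
\end{lemma}

\begin{proof}
Let $q=\lceil d/k\rceil$. Identify $\F_2^d$ with a $d$-dimensional $\F_2$-subspace of $\F_Q^q$ that contains $\F_Q\times\{0\}^{q-1}$. For $t\in\F_Q$, the map $x\mapsto\mathrm{Tr}(x_1t+x_2t^3+\cdots+x_qt^{2q-1})$ is $\F_2$-linear, and so it equals $s(t)\cdot x$ for some $s(t)\in\F_2^d$. Restricting to the first coordinate shows that the $s(t)$ are distinct. Let $S$ be the set of these vectors. For $x\ne0$ the polynomial in $t$ has odd degree at most $2q-1$, and Weil's bound applies.
\end{proof}

\begin{lemma}\label{LEM:random}
Let $N=2^d$, and let $Q$ be an integer with $2\le Q\le N^{1/4}$. There is a factorial model with $Q$ omitted effects that satisfies (D) with $\mu=\sqrt{2\log(4N)/Q}$ and $\gamma=3\sqrt Q/N$.
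\end{lemma}

\begin{proof}
Draw $s_1,\ldots,s_Q$ independently and uniformly from $\F_2^d$. For each $x\ne0$ the $\chi_{s_l}(x)$ are independent symmetric signs. By Hoeffding's inequality and a union bound, the probability that $|\sum_l\chi_{s_l}(x)|>\sqrt{2Q\log(4N)}$ for some $x\ne0$ is less than $1/2$. The probability that some two or some four of the draws sum to zero is at most $[\binom Q2+\binom Q4]/N\le1/2$. Choose an outcome that avoids both events, and let $\mathcal O=\{s_1,\ldots,s_Q\}$. The value of $\mu$ follows from (\ref{EQ:factorial}).

To obtain $\gamma$, take any $\lambda=\sum_{s\in\mathcal O}a_s\chi_s\in V^\perp$, and let $E$ denote the average over cells. Four elements of $\mathcal O$ sum to zero only if they are equal in pairs. Hence $E\lambda^2=\|a\|_2^2$ and $E\lambda^4\le3\|a\|_2^4$. H\"older's inequality $E\lambda^2\le(E|\lambda|)^{2/3}(E\lambda^4)^{1/3}$ then gives $E|\lambda|\ge\|a\|_2/\sqrt3\ge|\lambda_j|/\sqrt{3Q}$ for each cell $j$. Therefore
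\[
\sum_{i\ne j}|\lambda_i|\ge\Big(\frac N{\sqrt{3Q}}-1\Big)|\lambda_j|\ge\frac N{3\sqrt Q}|\lambda_j| ,
\]
where we used $N\ge Q^4$. So $(\lambda_i)_{i\ne j}\mapsto-\lambda_j$ is a well-defined linear functional of norm at most $\gamma$ with respect to the $\ell_1$ norm. By the Hahn--Banach theorem there are numbers $v_i$, $i\ne j$, with $|v_i|\le\gamma$ and $\lambda_j+\sum_{i\ne j}v_i\lambda_i=0$ for all $\lambda\in V^\perp$. Setting $v_j=1$ gives the required $v\in V$.
\end{proof}

We now prove the theorem. By Proposition \ref{PROP:bench}(a), the maximum bias is at least $\epsilon$ in every model. After reducing the constants, we may therefore assume that $p$ exceeds any given constant, which in Parts (a) and (b) may depend on $A$.

\medskip\noindent
\textbf{Part (a).}
Choose $Q=2^k\in(p/2,p]$ and $d=(A+1)k$, and \emph{retain} the set of Lemma \ref{LEM:bch}. By (\ref{EQ:factorial}) with $\Lambda=2A\sqrt Q$, Condition (D) holds with
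\[
\mu=\frac{2A\sqrt Q}{Q^{A+1}-Q},\qquad\gamma=\frac{2A}{\sqrt Q}.
\]
For large $p$ we have $2\mu<p^{-A}\le\epsilon$. Corollary \ref{COR:simple} gives the lower bound $\epsilon\sqrt Q/(36A)$.

\medskip\noindent
\textbf{Part (b).}
If $\epsilon<1/p$, then $\epsilon^2p<\epsilon$ and there is nothing to prove. If $\epsilon\ge1/p$ and $\epsilon^2p<32A^2$, then $\epsilon^2p\le6A\epsilon\sqrt p$ and Part (a) suffices. So assume $\epsilon^2p\ge32A^2$. Choose
\[
N=2^d\in(p/2,p],\qquad Q=2^k\in(4A^2\epsilon^{-2},\,8A^2\epsilon^{-2}].
\]
Then $Q\le p/4<N/2$. Also $Q\ge\epsilon^{-2}\ge N^{2/A}$, so $d/k\le A/2$. This time we \emph{omit} the set of Lemma \ref{LEM:bch}, for which we may take $\Lambda=A\sqrt Q$. The model has between $p/4$ and $p$ columns, and (\ref{EQ:factorial}) gives
\[
\mu=\frac A{\sqrt Q}<\frac\epsilon2,\qquad\gamma\le\frac{4A\sqrt Q}p\le\frac{12A^2}{\epsilon p}.
\]
Corollary \ref{COR:simple} gives the lower bound $\epsilon^2p/(216A^2)$.

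\medskip\noindent
\textbf{Part (c).}
If $\epsilon\le p^{-1/10}$, use Part (b) with $A=10$. Otherwise take $N=2^d\in(p/2,p]$ and $Q=\lceil9\epsilon^{-2}\log(4N)\rceil$. For large $p$ we have $Q\le N^{1/4}$, and Lemma \ref{LEM:random} provides a model with $\mu\le\sqrt2\,\epsilon/3<\epsilon/2$. Corollary \ref{COR:simple} gives the lower bound $\epsilon N/(54\sqrt Q)\ge c\,\epsilon^2p/\sqrt{\log p}$.
\hfill$\square$

\section{Proofs of Theorems \ref{THM:third} and \ref{THM:ERPE}}\label{APP:third}

Multiply each row of $Z_d$, and the corresponding responses, by the value $\pm1$ of the omitted interaction in that cell. This preserves the contamination model, the norm and the class (L1), and it leaves even losses unchanged. We may thus assume that
\[
V=\Big\{u\in\R^{p+1}:\ \sum_iu_i=0\Big\}.
\]

\begin{proof}[Proof of Theorem \ref{THM:third}]
(a) Let $\G\in\U_\epsilon(\beta^g)$ and $u=Z_d(\beta-\beta^g)$. Up to a constant, $L=\sum_i[(1-\epsilon)\Gamma(u_i)+\epsilon g_i(u_i)]$, where $\Gamma$ is as in the proof of Theorem \ref{THM:upper} and each $g_i$ is convex and $1$-Lipschitz. This function is convex and coercive, so it has minimizers on $V$. At any minimizer it has a subgradient in $V^\perp$. That is, there is a number $\ell$ with
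\[
\big|(1-\epsilon)[2\Phi(u_i)-1]-\ell\big|\le\epsilon\qquad\text{for all }i.
\]
Some $u_i$ is non-negative and some $u_i$ is non-positive, so $|\ell|\le\epsilon$. Hence $|2\Phi(u_i)-1|\le2\epsilon/(1-\epsilon)<1$ for all $i$, which is the stated bound.

(b) Condition (D) holds with $\mu=1$ and $\gamma=1/p$, by taking $\lambda_i=1$ and $v_i=-1/p$ for $i\ne j$. Write $\epsilon=1/3+\zeta$ with $0<\zeta<1/6$, and choose
\[
\delta=\zeta/2,\qquad\eta=1/3+\zeta/2,\qquad K=\lfloor2/(3\zeta)\rfloor+1.
\]
Then $1/K<3\eta-1$, so (\ref{EQ:cond}) holds. Also $6+3K\le9+2/\zeta\le7/(2\zeta)$. Theorem \ref{THM:lower} gives the lower bound $\zeta^2p/7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:ERPE}]
Let $\eta=\delta=\epsilon/2$. Take $G_1=(1-\eta)M_0+\eta M_{-p\delta}$ and $G_i=M_\delta$ for $2\le i\le p+1$. Then $\G\in\U_\epsilon(0)$ by Lemma \ref{LEM:overlap}. Put
\[
f(r)=1-e^{-ar^2},\qquad a=\frac{\alpha}{2[1+\alpha(1+\delta)]}.
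\]
A normal integral shows that, up to a positive factor and an additive constant, the criterion for the loss (\ref{EQ:dpd}) at $u=Z_d\beta$ equals
\[
\widetilde L(u)=(1-\eta)f(u_1)+\eta f(u_1+p\delta)+\sum_{i\ge2}f(u_i-\delta).
\]
At the point $u^*=(-p\delta,\delta,\ldots,\delta)\in V$ we have $\widetilde L(u^*)\le1-\eta$.

We show that $\widetilde L(u)\ge1-\eta/2$ whenever $u\in V$ and $u_1\ge-p\delta/2$. Since $2\le1/a\le\frac52(1+1/\alpha)$, the assumption of the theorem gives $ap\delta^2\ge32$, and hence also $p\ge1/\eta$. Put $e_i=|u_i-\delta|$ for $i\ge2$. The constraint $\sum_iu_i=0$ gives $\sum_{i\ge2}e_i\ge p\delta/2$. Call $e_i$ large if $ae_i^2>1$, and small otherwise. A large $e_i$ has $f(e_i)>1/2$, and a small one has $f(e_i)\ge ae_i^2/2$. There are three cases.
\begin{itemize}
\item If at least two of the $e_i$ are large, then $\widetilde L(u)>1$.
\item If the small $e_i$ have sum at least $p\delta/4$, the Cauchy--Schwarz inequality gives $\widetilde L(u)\ge ap\delta^2/32\ge1$.
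\item Otherwise exactly one $e_i$ is large, and it exceeds $p\delta/4$. Then $\widetilde L(u)\ge1-e^{-ap^2\delta^2/16}\ge1-e^{-2p}\ge1-\eta/2$.
\end{itemize}

For this loss $L_m\to L$ uniformly on $\R^p$. Hence Lemma \ref{LEM:gibbs} applies to the half-space $E=\{z_1^T\beta\ge-\epsilon p/4\}$, with $Z_d\beta^*=u^*$ and some $\zeta>0$. Almost surely, for all large $m$,
\[
z_1^T\widehat\beta^E_{n,\alpha}\le-\frac{\epsilon p}4+e^{-m\zeta}\int_E\Big(z_1^T\beta+\frac{\epsilon p}4\Big)\pi(\beta)\,d\beta .
\]
The integral is finite because the prior has finite mean, and the result follows.
\end{proof}

\end{document}
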